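# Optimal Poisson Intensities for the Distance to the $k$-th Nearest Station: Crystallisation on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let subscribers have a continuous positive density in the unit cube of $\mathbb R^d$, and let each of them pay the distance, truncated at 1, to the $k$-th nearest point of a Poisson process. We minimise the expected cost over intensity measures of total mass $a\to\infty$. The high intensity method of Molchanov and Zuyev assumes that the optimal measures become locally homogeneous. We prove that their solution is asymptotically optimal if and only if $d(k-1)\le1$. In all other cases their assumption fails at every interior point, and no measure of the form $a\mu$ with fixed $\mu$ is asymptotically optimal. The optimal cost is asymptotically at least $d/(d+1)$ times the cost of their solution. On the line we solve the limiting problem exactly: for every $k\ge3$ the unique optimal stationary intensity is a lattice of equal atoms, and the bound $1/2$ is approached as $k\to\infty$. If $k$ varies between regions, the method can also give a wrong limiting density.

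**Key-words:** Poisson process, Cox process, optimisation on measures, high intensity solution, random quantisation, crystallisation, band-limited minorants

**AMS Subject Classification** Primary: 60G55, 60D05, 49K45. Secondary: 42A82, 90B80.

## 1 Introduction

When stations form a Poisson process $\Pi$, a designer controls only its intensity measure. Molchanov and Zuyev [8] studied the problem of minimising an expected cost $\mathbf E_\mu F(\Pi)$ over the measures of total mass $a$. For large $a$ they proposed a method that rests on the following hypothesis about the minimisers $a\mu_a$ near a point $x$.

**(M)** For large $a$ the measures $\mu_a$ have densities $p_a$, and $p_a(y)$ has a finite limit $p(x)>0$ as $y\to x$ and $a\to\infty$.

Under (M) the process near $x$ looks homogeneous. With further conditions on the first difference of $F$, this leads to an equation for the *high intensity solution* $p$ that involves homogeneous processes only (cf. [8, Corollary 4.4]). In the applications of [8], condition (M) is assumed rather than derived. One of these applications is the cost of connecting subscribers to their nearest stations. That cost is convex in the intensity (cf. [9] for samples of a fixed size), and the answer agrees with the theory of random quantisers (cf. [14, 5]).

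In this paper we determine what happens when the nearest station is replaced by the $k$-th nearest, as is natural if a subscriber needs back-up stations or is located by trilateration. The cost remains local and monotone, and it scales in the same way. Nevertheless, the optimal intensity usually develops a structure on the scale of the distances between stations.

Section 2 treats the local problem, in which the intensity is a stationary random measure. We show that Lebesgue measure is optimal exactly when $d(k-1)\le1$. Thus it is beaten already for the second nearest station in the plane. We also show that no stationary intensity with the same mean has a cost below $d/(d+1)$ times the homogeneous one.

Section 3 contains the main result, Theorem 3.1. On the line, for every $k\ge3$, the unique optimal stationary intensity is a randomly shifted lattice of equal atoms. Its spacing minimises an explicit function of one variable.

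In Section 4 we return to a finite total mass on a cube. We express the asymptotic minimum and the limit of the minimisers through the local problem, without any assumption on the minimisers. We then prove that (M) fails at all interior points of the regions where $d(k-1)\ge2$. Section 5 gives examples, including one where the equation of [8] yields a wrong density. The theorems of [8] are conditional on (M) and are not contradicted. We do not determine the optimal local structure when $d\ge2$ and $k\ge2$.

The closest earlier results come from statistical physics. A bounded pair potential whose Fourier transform has a negative part is predicted to produce a lattice of clusters at high density (cf. [7]). Sütő proved that the ground states are then non-uniform, and identified them for penetrable spheres [10] and for a class of finite range potentials on the line [11]. There the lattice spacing is the range of the potential. After a change of variable, our one-dimensional problem becomes a pair energy whose potential has infinite range and no prescribed spacing.

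We bound this energy by linear programming, interpolating the potential on a lattice as Cohn and Kumar [4] did. Their theorem requires a completely monotone function of the squared distance. Such a potential is positive definite, so Lebesgue measure minimises its energy among measures. Our potentials are not of this kind. The new step is to show that the interpolant still has the required signs at a suitable critical spacing.

We use the following notation:

$\lambda$ : Lebesgue measure;

$B_r(x)$ : the closed ball of radius $r$ with centre $x$; $B_r=B_r(0)$ and $b_d=\lambda(B_1)$;

$\rho_k(x,\Pi)$ : the distance from $x$ to the $k$-th nearest point of $\Pi$, where multiple points are allowed, as in [8], and are counted with multiplicity;

$Y_k$ : a gamma variable with density $v^{k-1}e^{-v}/(k-1)!$;

$\phi_k(v)$ $=e^{-v}\sum_{j<k}v^j/j!=\mathbf P\{Y_k>v\}$, so that $\mathbf P_\mu\{\rho_k(x,\Pi)>r\}=\phi_k(\mu(B_r(x)))$;

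$\hat f(s)$ $=\int f(t)e^{-2\pi i s\cdot t}\,dt$.

## 2 Optimisation over stationary intensities

In this section we find when the homogeneous process is the best stationary Cox process. For a stationary random measure $\xi$ on $\mathbb R^d$ put
$$\mathcal R_k(\xi)=\mathbf E\int_0^\infty\phi_k(\xi(B_r))\,dr .$$
This is the mean of $\rho_k(0,\Pi)$ when $\Pi$, given $\xi$, is Poisson with intensity measure $\xi$. Let $c_k$ be the infimum of $\mathcal R_k(\xi)$ over all $\xi$ of unit intensity, and let
$$c_k^\circ=\mathcal R_k(\lambda)=\mathbf E\,(Y_k/b_d)^{1/d}=b_d^{-1/d}\,\Gamma(k+1/d)/\Gamma(k).$$
A homothety shows that
$$\mathcal R_k(\xi)\ge c_k\,\theta^{-1/d}\quad\text{if $\xi$ has intensity }\theta. \tag{2.1}$$

**Theorem 2.1.** *For all $d,k\ge1$,*
$$\frac d{d+1}\,c_k^\circ\le c_k\le c_k^\circ .$$
*The equality $c_k=c_k^\circ$ holds if and only if $d(k-1)\le1$.*

The strict inequality comes from the second variation at $\lambda$. For $\omega\ge0$ define
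$$\chi_r(\omega)=\int_{B_r}\cos(\omega x_1)\,dx,\qquad S(\omega)=\int_0^\infty\phi_k''(b_dr^d)\,\chi_r(\omega)^2\,dr .$$
Since $|\chi_r|\le b_dr^d$, the function $S$ is bounded and continuous.

**Lemma 2.2.** *If $d(k-1)\ge2$, then $S(\omega)<0$ for some $\omega>0$.*

*Proof.* If $d=1$, then $\chi_r(\omega)=2\omega^{-1}\sin\omega r$. Integration by parts gives
$$S(\omega)=\int_0^\infty\phi_k(v)\cos(\omega v)\,dv=\frac{\sin(k\arctan\omega)}{\omega(1+\omega^2)^{k/2}}, \tag{2.2}$$
which takes negative values when $k\ge3$.

Let $d\ge2$ and $m=d(k-1)\ge2$. Then $\chi_r(\omega)=(2\pi r/\omega)^{d/2}J_{d/2}(\omega r)$. Put $H(t)=\pi tJ_{d/2}(t)^2$ and $\gamma(r)=-\phi_k'(b_dr^d)$. Note that $\gamma$ is a positive multiple of $r^me^{-b_dr^d}$. The sign of $S(\omega)$ is that of
$$I(\omega)=-\omega^2\int_0^\infty\gamma'(r)H(\omega r)\,dr .$$
Squaring Hankel's expansion [13, §7.21] gives, uniformly in $t\ge0$,
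$$H(t)=1+\frac{d^2-1}{8(1+t^2)}+W(t)+O\big((1+t)^{-3}\big),\qquad W(t)=\operatorname{Re}\sum_{j=0}^2\frac{A_je^{2it}}{(1+t)^j},$$
with some complex constants $A_j$. We consider the contributions of these four terms to $I(\omega)$.

The first contributes zero, because $\gamma(0)=\gamma(\infty)=0$. By parts and by monotone convergence, the second contributes
$$-\frac{d^2-1}4\int_0^\infty\frac{\omega^4r\,\gamma(r)}{(1+\omega^2r^2)^2}\,dr\longrightarrow-\frac{d^2-1}4\int_0^\infty\frac{\gamma(r)}{r^3}\,dr\quad\text{as }\omega\to\infty.$$
The limit is negative, and it equals $-\infty$ if $m=2$.

For the third term, note that $W=V'''$ with $V,V',V''$ bounded. Indeed, for $j=1,2$ one has $e^{2it}(1+t)^{-j}=\int_0^\infty s^{j-1}e^{-s}e^{(2i-s)t}\,ds$, and it suffices to divide the integrand by $(2i-s)^3$. Since $\gamma'(0)=0$, three integrations by parts show that the contribution is $-\gamma''(0)V'(0)+O(\omega^{-1})$.

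For the last term use $|\gamma'(r)|\le Cr$ if $m=2$, and $|\gamma'(r)|\le Cr^{3/2}$ if $m\ge3$. The contribution is $O(1)$ and $O(\omega^{-1/2})$, respectively.

Thus the last two contributions are bounded if $m=2$ and tend to zero if $m\ge3$. In both cases $I(\omega)<0$ for large $\omega$. □

*Proof of Theorem 2.1.* We have $\phi_k(v)\ge\mathbf E(1-v/Y_k)^+$, and the right-hand side is convex in $v$. By Jensen's inequality, every $\xi$ of unit intensity satisfies
$$\mathcal R_k(\xi)\ge\mathbf E\int_0^\infty(1-b_dr^d/Y_k)^+\,dr=\frac d{d+1}\,c_k^\circ .$$
If $k=1$, then $\phi_k$ itself is convex, whence $c_1=c_1^\circ$. The case $d=1$, $k=2$ is settled in Remark 3.1 below.

Let $d(k-1)\ge2$. Take $\omega$ from Lemma 2.2 and a uniformly distributed phase $\vartheta$. Let $\xi_\varepsilon$ have density $1+\varepsilon\cos(\omega x_1+\vartheta)$. Then $\xi_\varepsilon(B_r)=b_dr^d+\varepsilon\chi_r(\omega)\cos\vartheta$, and Taylor's formula gives
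$$\mathcal R_k(\xi_\varepsilon)=c_k^\circ+\tfrac14\varepsilon^2S(\omega)+O(\varepsilon^3)<c_k^\circ$$
for small $\varepsilon>0$. □

## 3 Exact solution on the line

Throughout this section $d=1$, so that $c_k^\circ=k/2$.

### 3.1 The optimal measure

For $h>0$ let $\zeta_h$ be the measure $h\sum_{n\in\mathbb Z}\delta_{nh}$ shifted by a variable uniform on $[0,h]$. It is stationary and has unit intensity. Put
$$\mathcal E_k(h)=h\sum_{n\in\mathbb Z}\phi_k(h|n|).$$

**Theorem 3.1.** *Let $k\ge3$. The function $\mathcal E_k$ has a unique point of global minimum $h_k\in(0,\infty)$. Every stationary random measure $\xi$ of unit intensity on $\mathbb R$ satisfies*
$$\mathcal R_k(\xi)\ge\tfrac14\,\mathcal E_k(h_k),$$
*with equality if and only if $\xi$ has the distribution of $\zeta_{h_k}$. In particular, $c_k=\mathcal E_k(h_k)/4$. Moreover, $c_k/c_k^\circ\to1/2$ as $k\to\infty$.*

The proof has two ingredients. The first is established in Sections 3.2 and 3.3.

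**Proposition 3.2.** *For each $k\ge3$ there exist $h>0$ and an even continuous function $f$, with $f(t)=O(t^{-2})$ at infinity, such that*

*(i) $f(t)\le\phi_k(h|t|)$, with equality if and only if $t\in\mathbb Z$;*

*(ii) $\hat f$ is positive on $(-1,1)$ and vanishes elsewhere.*

The second turns the cost into a pair energy. Let $M(z)=\xi((0,z])$ for $z\ge0$ and $M(z)=-\xi((z,0])$ for $z<0$. By stationarity,
$$4\mathcal R_k(\xi)=\int_{\mathbb R}\mathbf E\,\phi_k(|M(z)|)\,dz . \tag{3.1}$$
Let $\sigma_T$ be the image of $\lambda|_{[0,T]}$ under $M$. Write $\tau_T$ for the restriction of a measure $\tau$ to $I_T=[-\sqrt T,\,M(T)+\sqrt T]$. For a finite signed measure $\sigma$ put $[\sigma]_g=\iint g(s-t)\,\sigma(ds)\sigma(dt)$.

**Lemma 3.3.** *Let $\xi$ be stationary with unit intensity and $\mathcal R_k(\xi)<\infty$. Let $g$ be even and continuous, with $g(t)=O(t^{-2})$ at infinity. Assume either that $\tau=\lambda$, or that $\tau=h\sum_n\delta_{nh}$ and $M$ a.s. takes all its values in $h\mathbb Z$. Then*
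$$\int_{\mathbb R}\mathbf E\,g(M(z))\,dz=\int g\,d\tau+\lim_{T\to\infty}T^{-1}\,\mathbf E\,[\sigma_T-\tau_T]_g . \tag{3.2}$$

*Proof.* Put $N(t)=\int_0^\infty\mathbf P\{M(z)\le t\}\,dz$. By (3.1), $N(1)<\infty$. If $M(nz)\le n/2$, then at least half of the $n$ intervals $((j-1)z,jz]$, $1\le j\le n$, have mass at most 1. Markov's inequality gives
$$\mathbf P\{M(nz)\le n/2\}\le2\,\mathbf P\{M(z)\le1\}.$$
Hence $N(n/2)\le2nN(1)$. So $N$ grows at most linearly, and $\int\mathbf E|g(M(z))|\,dz<\infty$. It follows that
$$T^{-1}\mathbf E[\sigma_T]_g=\int(1-|z|/T)^+\,\mathbf E\,g(M(z))\,dz\longrightarrow\int\mathbf E\,g(M(z))\,dz .$$

Let $K=\int g\,d\tau$. At a point $s\in I_T\cap\operatorname{supp}\tau$ at distance $\ell$ from the complement of $I_T$, we have $(g*\tau_T)(s)=K+O((1+\ell)^{-1})$. The measure $\sigma_T$ has mass $T$ and is carried by $[0,M(T)]\cap\operatorname{supp}\tau$. Therefore
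$$\int g*\tau_T\,d\sigma_T=KT+O(\sqrt T),\qquad[\tau_T]_g=K\lambda(I_T)+O\big(\log(2+\lambda(I_T))\big),$$
with non-random constants. Since $\mathbf E\lambda(I_T)=T+2\sqrt T$, expanding $[\sigma_T-\tau_T]_g$ gives (3.2). □

*Remark 3.1.* For $k=2$ the function $g(t)=\phi_2(|t|)$ is positive definite, because $\hat g(s)=4(1+4\pi^2s^2)^{-2}$. Then (3.1) and (3.2) with $\tau=\lambda$ give $4\mathcal R_2(\xi)\ge\int g\,d\lambda=4$. Thus $c_2=c_2^\circ$, which completes the proof of Theorem 2.1.

*Proof of Theorem 3.1.* By (3.1), $4\mathcal R_k(\zeta_v)=\mathcal E_k(v)$ for every $v>0$. Take $h$ and $f$ from Proposition 3.2 and put $g(t)=f(t/h)$. By (i), (ii) and Poisson summation,
$$\int g\,d\lambda=h\hat f(0)=h\sum_nf(n)=\mathcal E_k(h).$$
We may assume that $\mathcal R_k(\xi)<\infty$. Since $\hat g\ge0$, Lemma 3.3 with $\tau=\lambda$ gives
$$4\mathcal R_k(\xi)\ge\int\mathbf E\,g(M(z))\,dz\ge\mathcal E_k(h).$$

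Suppose that both inequalities are equalities. By (i) and the right continuity of $M$, almost surely all values of $M$ lie in $h\mathbb Z$. Apply Lemma 3.3 again, now with $\tau=h\sum_n\delta_{nh}$. It gives $\mathbf E[\sigma_T-\tau_T]_g=o(T)$. Write $\sigma_T-\tau_T=\sum_n\beta_n\delta_{nh}$. By (ii), the continuous periodic function $\sum_j\hat f(s+j)$ has a positive minimum $\delta$, so
$$[\sigma_T-\tau_T]_g=\int_0^1\Big|\sum_n\beta_ne^{2\pi ins}\Big|^2\sum_j\hat f(s+j)\,ds\ge\delta\sum_n\beta_n^2 .$$

An atom of $\xi$ in $(0,T]$ of mass at least $2h$ makes $M$ skip a value, and so contributes $h^2$ to the last sum. Two consecutive atoms in $(0,T]$ at distance $\ell$ contribute $(\ell-h)^2$. The expected total of these contributions is non-negative, superadditive in $T$ and of order $o(T)$. Hence it is zero.

Thus all atoms have mass $h$ and all gaps have length $h$. Since $\mathcal R_k(\xi)<\infty$, the measure $\xi$ is a.s. non-zero, and by stationarity its support is unbounded in both directions. So $\xi$ is a stationary random translate of $h\sum_n\delta_{nh}$, that is, it has the law of $\zeta_h$. Applying the inequality and its equality case to $\xi=\zeta_v$, we see that $h$ is the unique minimiser of $\mathcal E_k$.

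Finally, let $v=(1+\varepsilon)k$. Chebyshev's inequality gives $\sum_{n\ge1}\phi_k(nv)\le\sum_{n\ge1}k(nv-k)^{-2}\to0$ as $k\to\infty$. Hence $\limsup_k c_k/c_k^\circ\le(1+\varepsilon)/2$. The matching lower bound is in Theorem 2.1. □

In the rest of the section we write $\psi(t)=\phi_k(h|t|)$. The number $h$ will be a root of
$$\mathcal E_k'(h)=\sum_{n\in\mathbb Z}\big(\psi(n)+n\psi'(n)\big)=0 . \tag{3.3}$$

### 3.2 Proof of Proposition 3.2 for $k=3$ and $k=4$

For these $k$ the function (2.2) is negative for large $\omega$. Poisson summation gives $\mathcal E_k(h)=2k+4\sum_{n\ge1}S(2\pi n/h)$. Hence $\mathcal E_k(h)<2k=\mathcal E_k(0+)$ for small $h$, while $\mathcal E_k(\infty)=\infty$. So (3.3) has a root, which we fix.

We combine Gaussian subordination (cf. [3]) with the partial products of [4]. Start from the formula
$$e^{-\beta|t|}=\frac1{2\sqrt\pi}\int_0^\infty e^{-\alpha t^2}\alpha^{-3/2}\beta e^{-\beta^2/(4\alpha)}\,d\alpha$$
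and apply $\sum_{j<k}(-\partial_\beta)^j/j!$ at $\beta=1$. This gives $\phi_k(|t|)=\int_0^\infty e^{-\alpha t^2}m_k(\alpha)\,d\alpha$, where
$$m_3(\alpha)=\frac{(1-2\alpha)e^{-1/(4\alpha)}}{16\sqrt\pi\,\alpha^{7/2}},\qquad m_4(\alpha)=\frac{(1-6\alpha)e^{-1/(4\alpha)}}{96\sqrt\pi\,\alpha^{9/2}} .$$
After rescaling, $\psi(t)=\int_0^\infty e^{-\alpha t^2}m(\alpha)\,d\alpha$. Here $m$ is positive on some interval $(0,\alpha_0)$ and negative on $(\alpha_0,\infty)$, and $(1+\alpha^{-1/2})m(\alpha)$ is integrable.

*An expansion of the Gaussian.* Let $(r_1,r_2,\dots)=(1,1,2,2,3,3,\dots)$ and
$$P_j(t)=\prod_{i>j}(1-t^2/r_i^2),\qquad j\ge0,$$
so that $P_0(t)=\sin^2(\pi t)/(\pi t)^2$. By Cauchy's beta integral, the function
$$\prod_{n>l}(1-t^2/n^2)=\frac{(l!)^2}{\Gamma(l+1+t)\Gamma(l+1-t)}$$
is the Fourier transform of the probability density proportional to $\cos^{2l}\pi s$ on $[-\frac12,\frac12]$. Each $P_j$ is a product of two such functions. Hence $|P_j|\le1$, and $\hat P_j$ is a continuous probability density which is positive exactly on $(-1,1)$.

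Let $\eta_1,\eta_2,\dots$ be independent standard exponential variables. Let $u_j$ be the density of $\sum_{i\ge j}\eta_i/r_i^2$, and put
$$U_t(\alpha)=\int_0^\alpha u_1(\beta)e^{-(\alpha-\beta)t^2}\,d\beta\le1 .$$
Log-concavity is preserved by convolutions and weak limits. So $u_j$ and $U_t$ are log-concave, and they are positive on $(0,\infty)$. For each real $t$ and almost all $\alpha>0$,
$$e^{-\alpha t^2}=\sum_{j\ge1}r_j^{-2}u_j(\alpha)P_j(t)+P_0(t)U_t(\alpha). \tag{3.4}$$

To see this, take Laplace transforms in $\alpha$ at $z>0$ and put $L_j=\prod_{i>j}(r_i^2-t^2)/(r_i^2+z)$. The $j$-th term of the sum becomes $(L_j-L_{j-1})/(z+t^2)$, and the last term becomes $L_0/(z+t^2)$. Since $L_j\to1$, they add up to $1/(z+t^2)$. For $t=0$ all terms are non-negative, and we get $\sum_jr_j^{-2}u_j\le1$ a.e. This bound justifies termwise integration for the other $t$.

*The critical point condition.* The distribution function $U_0$ has the known form (cf. [2])
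$$U_0(\alpha)=\sum_{n\in\mathbb Z}(1-2\alpha n^2)e^{-\alpha n^2}.$$
Indeed, both sides have the Laplace transform $\sum_n(z-n^2)(z+n^2)^{-2}=\pi^2/\sinh^2(\pi\sqrt z)$. Therefore (3.3) says that
$$\int_0^\infty U_0(\alpha)m(\alpha)\,d\alpha=0 . \tag{3.5}$$

*The signs.* Let $u$ be one of the functions $u_j$, or $U_t$ with $t\ne0$, extended by zero to the negative half-line. Then $U_0=u*\kappa$ for a positive measure $\kappa$ on $[0,\infty)$. In the first case $\kappa(d\beta)=\mathbf P\{\sum_{i<j}\eta_i/r_i^2\le\beta\}\,d\beta$, and in the second $\kappa=\delta_0+t^2\lambda$.

By log-concavity, $u(\alpha-\beta)/u(\alpha)$ is non-decreasing in $\alpha$ for each $\beta\ge0$. Hence $u/U_0$ is non-increasing. It is not constant, because $u$ is integrable and $U_0(\infty)=1$. By (3.5),
$$\int_0^\infty u\,m\,d\alpha=\int_0^\infty\Big(\frac{u(\alpha)}{U_0(\alpha)}-\frac{u(\alpha_0)}{U_0(\alpha_0)}\Big)U_0(\alpha)m(\alpha)\,d\alpha>0 . \tag{3.6}$$

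Thus the numbers $a_j=r_j^{-2}\int u_jm\,d\alpha$ are positive, and they are summable. Put $f=\sum_{j\ge1}a_jP_j$. Integrating (3.4) against $m$ gives
$$\psi(t)-f(t)=P_0(t)\int_0^\infty U_t\,m\,d\alpha .$$
So $f(t)=O(t^{-2})$, and (i) follows from (3.5) and (3.6). The continuous function $\hat f$ equals $\sum_ja_j\hat P_j$ almost everywhere, which gives (ii). □

### 3.3 Proof of Proposition 3.2 for $k\ge5$

Now the Gaussian mixing density changes sign more than once. We compute $\hat f$ explicitly instead, and obtain (i) by counting zeros.

*Choice of $h$.* Put $g_k(v)=-v\phi_k'(v)=v^ke^{-v}/(k-1)!$. We claim that some $v>0$ satisfies
$$\phi_k(v)<1/4,\qquad g_k(v)>3/4 . \tag{3.7}$$
For $k=5$ take $v=6.3$. Then $\sum_{j<5}v^j/j!<135$, $v^5/24>413$ and $544<e^v<545$, so (3.7) holds.

To pass from $k$ to $k+1$ we compare dispersions, as in [6]. Define $\Lambda_k$ on $(0,1)$ by $\Lambda_k(\phi_k(v))=g_k(v)$. Then $\Lambda_k'(\phi_k(v))=v-k$, so $\Lambda_k$ is concave. The variable $Y_k$ has the law of $ZY_{k+1}$ with an independent $Z\sim\mathrm{Beta}(k,1)$. Hence $\phi_k(v)=\mathbf E\,\phi_{k+1}(v/Z)$. Differentiation and Jensen's inequality give
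$$\Lambda_k(\phi_k(v))=\mathbf E\,g_{k+1}(v/Z)=\mathbf E\,\Lambda_{k+1}\big(\phi_{k+1}(v/Z)\big)\le\Lambda_{k+1}(\phi_k(v)).$$
So $\Lambda_k\le\Lambda_{k+1}$, and the claim follows for all $k\ge5$.

The ratio $g_k/\phi_k$ is increasing, so $g_k>3\phi_k$ on $[v,\infty)$. By (3.7),
$$\mathcal E_k'(v)=1-2\sum_{n\ge1}\big(g_k(nv)-\phi_k(nv)\big)<0 .$$
Since $\mathcal E_k'(\infty)=1$, equation (3.3) has a root $h>v$. With $\psi_n=\psi(n)$ and $w_n=g_k(nh)=-n\psi'(n)$ we have
$$\sum_{n\ge1}(w_n-\psi_n)=\tfrac12,\qquad w_n>3\psi_n\quad(n\ge1). \tag{3.8}$$

*The function $f$.* Following the interpolation formula of [12], put
$$f(z)=\frac{\sin^2\pi z}{\pi^2}\bigg[\frac1{z^2}+\sum_{n\ge1}\Big(\frac{\psi_n}{(z-n)^2}+\frac{\psi_n}{(z+n)^2}-\frac{2w_n}{z^2-n^2}\Big)\bigg].$$
This is an even entire function with $f(n)=\psi(n)$ and $f'(n)=\psi'(n)$ for all $n\in\mathbb Z$.

Let $z\to\infty$ at distance at least $1/8$ from $\mathbb Z$. The terms with $n>|z|/2$ are exponentially small, and the others can be expanded in powers of $1/z$. By (3.8) the coefficient of $z^{-2}$ vanishes, and
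$$f(z)=-\frac{2C\sin^2\pi z}{\pi^2z^4}+O\big(|z|^{-6}e^{2\pi|\operatorname{Im}z|}\big),\qquad C=\sum_{n\ge1}n^2(w_n-3\psi_n)>0 . \tag{3.9}$$
By the maximum principle, (3.9) holds for all large $|z|$. By Cauchy's estimates it may be differentiated with the same error term. In particular, $f(t)=O(t^{-4})$ on the real line.

*Proof of (ii).* We use the identities
$$\frac{\sin^2\pi t}{\pi^2t^2}=\int_{-1}^1(1-|s|)e^{2\pi ist}\,ds,\qquad\frac{\sin^2\pi t}{\pi^2t}=\int_{-1}^1\frac{\operatorname{sgn}s}{2\pi i}\,e^{2\pi ist}\,ds .$$
They show that $\hat f$ vanishes outside $(-1,1)$, and that for $0\le s<1$
$$\hat f(s)=(1-s)\Big(1+2\sum_{n\ge1}\psi_n\cos2\pi ns\Big)+\frac1\pi\sum_{n\ge1}\frac{w_n}n\sin2\pi ns .$$
Put $x_n=2\pi n(1-s)>0$. The two parts of (3.8) give, in turn,
$$\pi\hat f(s)=\sum_{n\ge1}\frac{w_n(x_n-\sin x_n)-\psi_nx_n(1-\cos x_n)}n\ge\sum_{n\ge1}\frac{\psi_n}n\big(x_n(2+\cos x_n)-3\sin x_n\big).$$
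Every term on the right is positive. This is the Cusa–Huygens inequality: the function $x-3\sin x/(2+\cos x)$ vanishes at 0 and has derivative $(1-\cos x)^2/(2+\cos x)^2$.

*Proof of (i).* For $t>0$ put $D=\psi-f$ and $y(t)=t^{1-k}D'(t)$. Since $t^{1-k}\psi'(t)$ is a multiple of $e^{-ht}$, we have
$$t^k(y''-h^2y)=-G(t), \tag{3.10}$$
where
$$G(z)=zf'''(z)-2(k-1)f''(z)+k(k-1)f'(z)/z-h^2zf'(z)$$
is an even entire function. All zeros below are counted with multiplicity.

By (3.9),
$$z^3G(z)=\frac{2C}\pi(4\pi^2+h^2)\sin2\pi z+O\big(|z|^{-1}e^{2\pi|\operatorname{Im}z|}\big).$$
Let $N$ be a large integer and $T=N+1/4$. On the boundary of the square with vertices $T(\pm1\pm i)$ we have $|\sin2\pi z|\ge\frac14e^{2\pi|\operatorname{Im}z|}$. By Rouché's theorem, $z^3G$ has $4N+1$ zeros inside, so $G$ has $4N-2$. As $G$ is even,
$$G\text{ has at most }2N-1\text{ zeros in }(0,T). \tag{3.11}$$

The function $D$ vanishes at least to the second order at each positive integer. Suppose that it has any further positive zero, or a zero of higher order at one of these integers. Then, for large $N$, it has at least $2N+1$ zeros in $(0,N]$. Since also $D(0)=0$, Rolle's theorem gives at least $2N+1$ zeros of $y$ in $(0,N]$. Hence $y'-hy=e^{ht}(e^{-ht}y)'$ has at least $2N$ zeros there.

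By (3.9), $D'(T)\sim2C/(\pi T^4)$ and $D''(T)=O(T^{-5})$. So $y(T)>0$ and $y'(T)=o(y(T))$. Thus $e^{-ht}y$ vanishes at $N$, is positive at $T$, and has a negative derivative at $T$. This gives one more zero of $y'-hy$, in $(N,T)$.

By Rolle's theorem once more,
$$y''-h^2y=e^{-ht}\big(e^{ht}(y'-hy)\big)'$$
has at least $2N$ zeros in $(0,T)$. This contradicts (3.10) and (3.11).

Therefore the positive zeros of $D$ are the positive integers, and each is exactly double. So $D$ does not change sign on $(0,\infty)$. By (3.9) it is positive at large half-integers, and (i) follows. □

## 4 The high intensity case

In this section $d\ge1$ is arbitrary. The cube $X=[0,1]^d$ is divided into finitely many equal subcubes, called *regions*. A positive integer $k(x)$ is constant on each region, and the subscribers have a continuous positive density $q$ on $X$. The cost is
$$F(\Pi)=\int_X\min\{\rho_{k(x)}(x,\Pi),1\}\,q(x)\,dx ,$$
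where the truncation takes care of configurations with too few points. Its expectation is
$$\Phi(\mu)=\int_Xq(x)\int_0^1\phi_{k(x)}\big(\mu(B_r(x))\big)\,dr\,dx .$$
This functional is weakly lower semicontinuous, so it attains its minimum over the measures of mass $a$ on $X$. We denote any minimiser by $a\mu_a$.

### 4.1 Asymptotics of the optimal measures

Put
$$A=\Big(\int_X\big(c_{k(x)}q(x)\big)^{d/(d+1)}dx\Big)^{(d+1)/d},\qquad p_*(x)=\Big(\frac{c_{k(x)}q(x)}A\Big)^{d/(d+1)} .$$
Define $A^\circ$ and $p^\circ$ in the same way, with $c_k^\circ$ in place of $c_k$. Both $p_*$ and $p^\circ$ are probability densities.

**Theorem 4.1.** *As $a\to\infty$, one has $a^{1/d}\Phi(a\mu_a)\to A$, and $\mu_a$ converges weakly to $p_*\lambda$.*

*If, in addition, $d=1$ and $k(x)\equiv k\ge3$, then for $x$ uniformly distributed on $[0,1]$ the random measure*
$$B\mapsto a\mu_a\Big(x+\frac B{a\,p_*(x)}\Big)$$
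*converges in distribution, for the vague topology, to the lattice measure $\zeta_{h_k}$.*

*Proof.* We begin with the upper bound. Ergodic decomposition, scaling and the convexity of $\theta^{-1/d}$ show that $c_k$ is also the infimum over ergodic measures. Fix a small $\varepsilon>0$ and choose ergodic $\xi_k$ of unit intensity with $\mathcal R_k(\xi_k)\le c_k+\varepsilon$.

Subdivide the regions into small cubes $Q$, and let $p_Q$ be the mean of $p_*$ on $Q$. On each $Q$ place the restriction of a homothetic image of the appropriate $\xi_k$ with intensity $a(1-2\varepsilon)p_Q$. Add $a\varepsilon\lambda|_X$ and call the resulting random measure $\nu_a$. By the ergodic theorem, $\mathbf P\{\nu_a(X)\le a\}\to1$.

Let $\delta=a^{-1/(2d)}$. The pairs $(x,r)$ with $r\le\delta$ and $B_\delta(x)$ inside $Q$ contribute to $\mathbf E\,\Phi(\nu_a)$ at most
$$(c_k+\varepsilon)\big(a(1-2\varepsilon)p_Q\big)^{-1/d}\int_Qq\,d\lambda .$$
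The pairs not covered in this way contribute $o(a^{-1/d})$, because $\nu_a(B_r(x))\ge\mathrm{const}\cdot a\varepsilon r^d$ for $x\in X$ and $r\le1$. Some realisation of $\nu_a$ has mass at most $a$ and cost at most $(1+o(1))\mathbf E\,\Phi(\nu_a)$. Adding mass does not increase $\Phi$. Letting $\varepsilon$ and the size of the cubes tend to zero, we get
$$\limsup_{a\to\infty}a^{1/d}\Phi(a\mu_a)\le\int_Xc_{k(x)}q(x)\,p_*(x)^{-1/d}\,dx=A .$$

For the lower bound we magnify around a random point, a device familiar from variational problems with several scales (cf. [1]). Let $x$ be uniform on $X$ and $\xi_a^x(B)=a\mu_a(x+a^{-1/d}B)$. For continuous $g\ge0$ on $X$ and continuous $\varphi\ge0$ with compact support, Fubini's theorem gives
$$\mathbf E\Big[g(x)\int\varphi\,d\xi_a^x\Big]\le\Big(\int g\,d\mu_a+o(1)\Big)\int\varphi\,d\lambda . \tag{4.1}$$
In particular, the laws of $\xi_a^x$ are tight. Any sequence $a\to\infty$ therefore has a subsequence along which $\mu_a\to\mu$ weakly and $(x,\xi_a^x)\to(x,\xi)$ in distribution.

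Shifting $\xi_a^x$ by a vector $v$ amounts to moving $x$ by $a^{-1/d}v$. This changes the law of $x$ by $o(1)$ in total variation. Hence, for almost all $x$, the conditional law of $\xi$ given $x$ is that of a stationary measure $\xi^x$. By (4.1) and Fatou's lemma, its intensity $\theta(x)$ satisfies $\theta\lambda\le\mu$.

We have
$$a^{1/d}\Phi(a\mu_a)=\mathbf E\Big[q(x)\int_0^{a^{1/d}}\phi_{k(x)}(\xi_a^x(B_r))\,dr\Big].$$
The map $\nu\mapsto\phi_k(\nu(B_r))$ is lower semicontinuous. Fatou's lemma, (2.1) and Hölder's inequality give, along the subsequence,
$$\liminf a^{1/d}\Phi(a\mu_a)\ge\int_Xq(x)\mathcal R_{k(x)}(\xi^x)\,dx\ge\int_Xc_{k(x)}q(x)\theta(x)^{-1/d}\,dx\ge A\Big(\int_X\theta\,d\lambda\Big)^{-1/d}\ge A .$$

By the upper bound, all these inequalities are equalities. The last two force $\theta=p_*$ almost everywhere, whence $\mu=p_*\lambda$. The second shows that, for almost all $x$, the homothetic image of $\xi^x$ with unit intensity attains $c_{k(x)}$. If $d=1$ and $k\ge3$, Theorem 3.1 identifies this image as $\zeta_{h_k}$. These limits do not depend on the subsequence, which proves the theorem. □

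### 4.2 Failure of local homogeneity

The density $p^\circ$ is the one prescribed by [8]. Indeed, the first difference of $F$ at $x$ is
$$F(\Pi+\delta_x)-F(\Pi)=-\int_Xq(y)\int_0^1\mathbb 1\{|x-y|\le r,\ \Pi(B_r(y))=k(y)-1\}\,dr\,dy .$$
Let $x$ be interior to a region. For the homogeneous intensity $ap\lambda$, the expectation of this difference multiplied by $a^{1+1/d}$ tends to
$$q(x)\int_0^\infty b_dr^d\,\phi_{k(x)}'(pb_dr^d)\,dr=-d^{-1}c^\circ_{k(x)}\,q(x)\,p^{-1-1/d}.$$
Equation (4.25) of [8] requires this to be constant in $x$ when $p=p(x)$. That means $p=p^\circ$.

By dominated convergence, $a^{1/d}\Phi(ap^\circ\lambda)\to A^\circ$. Theorems 2.1 and 4.1 therefore give
$$\lim_{a\to\infty}\frac{\Phi(a\mu_a)}{\Phi(ap^\circ\lambda)}=\frac A{A^\circ}\in\Big[\frac d{d+1},\,1\Big]. \tag{4.2}$$
The limit equals 1 if and only if $d(k(x)-1)\le1$ in every region.

**Theorem 4.2.** *Assume that $d(k(x)-1)\ge2$ in some region. Then*

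*(i) every probability measure $\mu$ on $X$ satisfies $\liminf_{a\to\infty}\Phi(a\mu)/\Phi(a\mu_a)\ge A^\circ/A>1$;*

*(ii) for every choice of minimisers, condition (M) fails at each interior point of that region.*

*Proof.* (i) Let $p$ be the density of the absolutely continuous part of $\mu$. By Lebesgue's differentiation theorem, $a\mu(B_{ra^{-1/d}}(x))\to p(x)b_dr^d$ for almost all $x$ and all $r>0$. Fatou's lemma and Hölder's inequality give
$$\liminf_{a\to\infty}a^{1/d}\Phi(a\mu)\ge\int_Xc^\circ_{k(x)}q(x)p(x)^{-1/d}\,dx\ge A^\circ .$$
It remains to apply Theorems 4.1 and 2.1.

(ii) Suppose that (M) holds at an interior point $x_0$ of the region, and let $k=k(x_0)$. Put $\ell=(ap(x_0))^{1/d}$ and $\xi_a(B)=a\mu_a(x_0+B/\ell)$. The density of $\xi_a$ tends to 1 locally uniformly. For some $\delta\in(0,1)$ and all large $a$, it is at least $1/2$ on $B_{\delta\ell}$.

Let $u$ be a bounded real function with zero integral, supported in a ball $B_L$, and let $\eta=u\lambda$. For large $a$ and small $|\varepsilon|$, the measure $\xi_a+\varepsilon\eta$ is the rescaled version of a positive measure of mass $a$ on $X$. The second derivative of its cost at $\varepsilon=0$ must be non-negative:
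$$\int_{\ell(X-x_0)}q(x_0+y/\ell)\int_0^\ell\phi''_{k(x_0+y/\ell)}\big(\xi_a(B_r(y))\big)\,\eta(B_r(y))^2\,dr\,dy\ge0 .$$

The integrand vanishes unless $B_r(y)$ contains a point of $B_L$. Shrink $B_r(y)$ towards such a point by the factor $\delta/4$. Once $\ell\ge2L/\delta$, the resulting ball lies in $B_r(y)\cap B_{\delta\ell}$. Hence the absolute value of the integrand is at most $C_1e^{-C_2r^d}\mathbb 1\{|y|\le r+L\}$, with positive constants independent of $a$. Dominated convergence and Plancherel's theorem yield
$$0\le\int_0^\infty\phi_k''(b_dr^d)\int_{\mathbb R^d}(\mathbb 1_{B_r}*u)(y)^2\,dy\,dr=\int_{\mathbb R^d}S(2\pi|s|)\,|\hat u(s)|^2\,ds .$$
The admissible functions $u$ are dense in the real space $L^2(\mathbb R^d)$, and $S$ is bounded and continuous. So $S\ge0$ everywhere, contrary to Lemma 2.2. □

## 5 Examples

**Example 5.1.** (*Stations on a line.*) Let $d=1$, $q=1$ and $k(x)\equiv k\ge3$. The method of [8] recommends the uniform intensity, whose cost is asymptotic to $k/(2a)$. By Theorem 4.1 the minimum is asymptotic to $c_k/a$. Near a typical point, the optimal intensity looks like a lattice with spacing $h_k/a$ and mass $h_k$ at each site. The following rounded values are given for illustration and are not used in the proofs.

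| $k$ | $h_k$ | $c_k$ | $c_k^\circ$ |
|---|---|---|---|
| 3 | 2.97 | 1.488 | 1.5 |
| 5 | 6.84 | 2.361 | 2.5 |
| 10 | 14.4 | 4.26 | 5 |

By Theorem 3.1 the ratio of the costs tends to $1/2$ as $k\to\infty$. So the lower bound in (4.2) cannot be improved for $d=1$.

**Example 5.2.** (*Two kinds of subscribers.*) If $k(x)$ is constant, then $p_*=p^\circ$: the method of [8] finds the correct weak limit, even when it misses the optimal cost. This agreement can be lost when $k(x)$ varies.

Let $q=1$. Suppose that $k(x)=1$ on one half of $X$ and $k(x)=k$ on the other, where $d(k-1)\ge2$. Equation (4.25) of [8] gives $(c_k^\circ/c_1^\circ)^{d/(d+1)}$ for the ratio of the station densities in the two halves. By Theorems 2.1 and 4.1, the true limiting ratio is the strictly smaller number $(c_k/c_1^\circ)^{d/(d+1)}$.

In the plane this happens already for $k=2$. On the line the predicted ratio is $\sqrt k$, whereas the true one is $\sqrt{\mathcal E_k(h_k)/2}$, which is asymptotic to $\sqrt{k/2}$.
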